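# Projection on an Ellipsoid with Inexact Step Lengths: the Optimal Exponent for Dai's Iteration is 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithms of Lin and Han and of Dai for projecting a point onto an ellipsoid are instances of one iteration and differ only in a step length. We determine how fast this iteration can be made by rules that tolerate small errors. A rule may know the whole problem, but it must accept every step in an interval whose width is at least a fraction $\delta$ of the step, and of the Lin-Han step. Let $\kappa$ be the condition number. If $\delta=\kappa^{-o(1)}$, every such rule has a run needing $\kappa^{3/4-o(1)}$ iterations on an explicit ellipsoid of dimension $O(\kappa)$. Conversely, a rule with $\delta=\kappa^{-o(1)}$ that is given the extreme eigenvalues needs only $\kappa^{3/4+o(1)}$ iterations per digit on every ellipsoid, from any starting point visible from the point to be projected. For linear systems, rules of the same kind attain the exponent $1/2$.

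## 1. Introduction

Consider the problem

$$\min\ \|x-a\|\quad\text{s.t.}\quad x\in\mathcal E:=\{x\in\mathcal R^n: x^TAx\le1\},\tag{1.1}$$

where $a\notin\mathcal E$ and $A$ is positive definite, with spectral radius $\rho(A)$ and condition number at most $\kappa$. A translation brings any ellipsoid to this form. We write $x^*$ for the solution and $d^*=\|a-x^*\|$.

Lin and Han [9] proposed to move from a boundary point $x_k$ to the inner point $x_k-\gamma_kAx_k$, with $\gamma_k\le1/\rho(A)$, and to return to the boundary in the direction of $a$. Dai [5] freed $\gamma_k$ from this restriction and called the result the General Algorithm. He derived two step lengths from a 2-dimensional section of $\mathcal E$ and found that mixtures of them are much faster in practice. His Theorem 7 gives linear convergence for all $\gamma_k$ in a certain interval. Its asymptotic estimate is of order $\kappa^2$ iterations per digit when $d^*$ is comparable to the diameter of $\mathcal E$. We ask how far this can be improved by the best choice of the interval.

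Other methods give points of comparison. Splitting methods for (1.1) are studied in [7]. A square-root dependence on the conditioning is obtained by searching for the multiplier with an accelerated inner solver [12], and by Krylov methods for the related trust region problem [4]. For linear systems, step lengths alone give the order $\sqrt\kappa$ [13]. For smooth strongly convex functions, predetermined steps of the gradient method give the order $\kappa^{0.786\ldots}$ [2], which is optimal for that class [6]. For Dai's iteration we know of no earlier upper bound below order $\kappa$, and no lower bound for general rules above order $\sqrt\kappa$.

We show that the answer is $\kappa^{3/4\pm o(1)}$ for the *$\delta$-tolerant rules* defined in Section 2, when $\delta=\kappa^{-o(1)}$ is allowed.

- For each $\epsilon>0$ there is a problem of dimension at most $\kappa$ on which every $\delta$-tolerant rule has a run that needs $\Omega(\delta^{C}\kappa^{3/4-\epsilon})$ iterations to reduce the error by a fixed factor. The constants depend only on $\epsilon$ (Theorem 4).
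- Given $\rho(A)$ and $\kappa$, an explicit descent rule with $\delta=\kappa^{-o(1)}$ needs $\kappa^{3/4+o(1)}$ iterations per digit from any visible starting point (Theorem 10).

The lower bound does not cover rules that rely on exact step lengths.

The exponent has a geometric origin. Near the curved rim of a flat ellipsoid, a step much longer than $\sqrt\kappa/\rho(A)$ misses the ellipsoid unless the iterate is in a special position, and small errors can keep it out of that position. Under this restriction, a stable sequence of steps has average length at most about $\kappa^{1/4}/\rho(A)$. The total length required is about $\kappa/\rho(A)$.

Section 2 fixes the model. Section 3 contains the example and the lower bound. Section 4 constructs a stable sequence of step lengths, which Section 5 turns into a projection algorithm. Limitations are collected in Section 6.

## 2. The General Algorithm and Tolerant Rules

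For a boundary point $x$, put $u=Ax$, $v=a-x$, $d=\|v\|$, and let $\nu$ be the angle between $u$ and $v$. We call $x$ *visible* if $u^Tv>0$. The algorithms in [5] stop when $\nu$ is small. The tangent plane at a visible point separates $a$ from $\mathcal E$, so

$$d\cos\nu\le d^*\le d.\tag{2.1}$$

A step length $\gamma\ge0$ is *admissible* at $x$ if the ray from $a$ through $x-\gamma u$ meets $\mathcal E$. We require neither $x-\gamma u\in\mathcal E$ nor a decrease of $d$.

**The General Algorithm.** *Given $x_k$, choose an admissible $\gamma_k$, and let $x_{k+1}$ be the first point of $\mathcal E$ on the ray from $a$ through $x_k-\gamma_ku_k$.*

Let $0<\delta\le1$. A *$\delta$-tolerant rule* names, at each iteration, a compact interval $I_k$ of admissible step lengths with

$$|I_k|\ge\delta\,\max\{\max I_k,\ 1/\rho(A)\}.\tag{2.2}$$

The interval may depend in any way on $A$, $a$ and the earlier iterates. A *run* of the rule is any sequence with $\gamma_k\in I_k$. For example, if $\gamma^{(1)},\gamma^{(2)}>0$ are Dai's two step lengths, his Theorem 7 concerns the interval $[\tau\min_i\gamma^{(i)},\max_i\gamma^{(i)}]$. For $\tau<1$ it satisfies (2.2) with $\delta=1-\tau$, because $\gamma^{(1)}\ge1/\rho(A)$.

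We shall describe a point by its direction from $a$. Put

$$c=a^TAa-1,\qquad\beta=Aa/\sqrt c,\qquad S=A-\beta\beta^T.\tag{2.3}$$

The ray $\{a-tz:t>0\}$ meets $\mathcal E$ exactly when $z^TSz\le0$ and $\beta^Tz>0$. Its first point in $\mathcal E$ is then $x(z)=a-z/\varphi(z)$, where

$$\zeta(z)=\sqrt{-z^TSz},\qquad\varphi(z)=(\beta^Tz+\zeta(z))/\sqrt c.$$

Substitution shows that at $x(z)$,

$$\varphi u=\zeta\beta-Sz=:G(z),\qquad\varphi\,u^Tv=\sqrt c\,\zeta.$$

Thus $x(z)$ is visible exactly when $\zeta(z)>0$, and the General Algorithm is

$$z^{+}=z+\gamma\,G(z).\tag{2.4}$$

The vector $z$ may be multiplied by a positive number at any time.

## 3. A Lower Bound for All Tolerant Rules

Fix an integer $J\ge4$, let the integer $K$ be sufficiently large in terms of $J$, and put $b=K^{-1/(2J-2)}$. Then $b\le1/128$ and $b^J=b/\sqrt K$.

**Example 1.** Number the coordinates $0,1,\dots,K+4$, and let

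$$S=\operatorname{diag}(-K^{-8},K^{-1},K^{-1},1,c_0,\dots,c_K),\qquad\beta=(1,b,0,1,0,\dots,0)^T,$$

where $c_i=K^{-1}+(1-K^{-1})\sin^2\frac{\pi i}{2K}$. Put

$$A=S+\beta\beta^T,\qquad c=K^8-2-b^2K,\qquad a=\sqrt c\,A^{-1}\beta.$$

We run (2.4), without rescaling, from

$$z=(K^4,\tfrac12\sqrt K,\tfrac12\sqrt K,0,K^{-1},\dots,K^{-1})^T.$$

Every vector $x$ satisfies $\|x\|^2\le2(\beta^Tx)^2+5\sum_{i\ge1}x_i^2$. Hence the spectrum of $A$ lies in $[1/(6K),4]$. Since $c=-1-\beta^TS^{-1}\beta$, the Sherman-Morrison formula gives $a^TAa=c+1$, so the notation agrees with (2.3). As $K\to\infty$, the initial values satisfy $\zeta^2\to1/2$ and $\tan\nu_0\to1$.

At a visible iterate we put $y=Sz$ and define

$$\xi=G_3,\qquad Q=G^TSG,\qquad V=-y^TG/\zeta,\qquad W=V-\xi,\qquad q=(Q+V^2)/\zeta,$$

$$\sigma=y_0+by_1,\qquad\iota=bG_1/K-K^{-8}G_0,\qquad\lambda=\min\{\sigma/\zeta,\ b\}.$$

From $G=\zeta\beta-y$ we get

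$$\zeta W=\|y\|^2-\zeta^2-\sigma\zeta,\qquad y^TSG=\zeta(\xi+\iota)-Q.\tag{3.1}$$

We mark the values at $z+tG$ by the argument $t$. Expanding in $t$ and using (3.1), we obtain $\sigma(t)=\sigma+t\iota$ and

$$\zeta(t)^2=\zeta^2+2t\zeta V-t^2Q,\qquad\zeta''(t)=-q\,\zeta^3/\zeta(t)^3,\tag{3.2}$$

$$\xi(t)=(1-t)\xi+\zeta(t)-\zeta,\tag{3.3}$$

$$\zeta(t)W(t)=(1-2t)\zeta W-\sigma(\zeta(t)-\zeta)-2tQ+t^2(Q+\|SG\|^2)+t\iota(2\zeta-\zeta(t)).\tag{3.4}$$

The constants in $O(\cdot)$ are absolute.

**Lemma 1** *At any visible iterate reached by steps of total length at most $K/2$, the following hold.*

(i) *$\zeta\le2$, $K^4\le z_0\le2K^4$, $z_1,z_2\ge\sqrt K/4$, and $|z_i|\le2\sqrt K$ for $i\ge1$. Also $b/5\le\sigma\sqrt K\le2b$, so $\sigma\le8by_2$.*

(ii) *$Q>\xi^2$, $\ \zeta b/\sqrt K=O(\sqrt Q)$, $\ \|SG\|^2\le2Q$, $\ |\iota|\le\sqrt Q/6$, and $\zeta|\iota|=O(Q)$.*

(iii) *$0\le\sigma/\zeta-\lambda\le2\sqrt{q/\zeta}$.*

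**Proof** We have $\zeta^2+\sum_{i\ge1}S_{ii}z_i^2=K^{-8}z_0^2$. A step therefore multiplies $z_0$ by a factor in $[1,1+2\gamma K^{-4}]$. Moreover, $z_2^+=(1-\gamma/K)z_2$ and $z_1^+\ge(1-\gamma/K)z_1$. This gives (i).

By (i), $|G_0|\le3$, $|G_2|\ge1/(4\sqrt K)$ and $\zeta b\le|G_1|+8|G_2|$. Hence $Q\ge\xi^2+(G_1^2+G_2^2)/(2K)$, and (ii) follows.

For (iii) we may assume $\sigma>b\zeta$. Then $y_2^2\ge\sigma^2/(64b^2)\ge2\sigma\zeta$. Since $\|y\|^2\ge y_2^2+(\zeta-\xi)^2$, (3.1) gives $V+\xi\ge\sigma$. Finally, $|V|+|\xi|\le2\sqrt{\zeta q}$. *q.e.d.*

By (3.2), every admissible step $s$ satisfies

$$s\le2\zeta|V|/Q+\zeta/\sqrt Q.\tag{3.5}$$

So a step much longer than $\sqrt K/b$ requires $|\xi|\ll|V|$. We shall use the freedom in (2.2) to prevent this.

In the rest of this section, $f\lesssim g$ means $f\le(C/\delta)^Cg$ with $C$ depending only on $J$. We put $s=\max I_k$. Note that $s\ge\delta/4$, so $s\gtrsim1$.

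**Lemma 2** *In the setting of Lemma 1, let $J+1$ functions be given, each a polynomial of degree at most two in $t$ and $\zeta(t)$. There is $\gamma\in I_k$ such that each of them satisfies $|f(\gamma)|\gtrsim\max_{[0,s]}|f|$. If $s^2q\le\zeta/16$, then also*

$$|f(\gamma)|\gtrsim|f(0)|+s|f'(0)|+s^2|f''(0)|.\tag{3.6}$$

**Proof** By (3.2), we can write $\zeta(t)=r\sin\theta$ and $t=t_*-r\cos\theta/\sqrt Q$. As $t$ runs over $[0,s]$, $\theta$ runs over a subinterval of $[0,\pi]$, with length $l$ and midpoint $\theta_*$, say. In the variable $\psi=\tan\frac{\theta-\theta_*}2\in[-1,1]$, each function has the form $p(\psi)/(1+\psi^2)^2$ with $\deg p\le4$.

The derivative $dt/d\theta$ is concave and nonnegative, so it is at most twice its mean. Hence $I_k$ occupies at least a fraction $\delta/4$ of the range of $\psi$. It therefore contains a point at distance $\gtrsim l$ from all zeros of the nonzero polynomials $p$. Comparing the linear factors one at a time proves the first assertion.

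If $s^2q\le\zeta/16$, then $\zeta/2\le\zeta(t)\le2\zeta$ on $[0,s]$ and $s|V|\le\zeta/4$. Since $d\theta/dt=\sqrt Q/\zeta(t)$, at $t=0$ we have $d\psi/dt=O(l/s)$ and $d^2\psi/dt^2=O(l/s^2)$. Equivalence of norms on quartics gives $p^{(i)}=O(l^{-i}\max|p|)$. The chain rule now gives (3.6). *q.e.d.*

A single choice of $\gamma$ cannot always keep $\xi$ away from zero, because a long step is insensitive to small relative errors. We therefore look $J$ steps ahead. Define

$$h_1=0,\qquad h_{j+1}=\frac{\lambda}{2+\lambda-h_j},\qquad\ell_j=W+h_j\xi.$$

Informally, $j$ long steps lead from $\ell_j=0$ to $\xi=0$. Induction on $j$ shows that

$$0\le h_j\le\lambda/2,\qquad|dh_j/d\lambda|\le1,\qquad|h_{j+1}-h_j|\ge(\lambda/5)^j.\tag{3.7}$$

**Lemma 3** *There is $B=(C/\delta)^C$, with $C$ depending only on $J$, with the following property. Suppose that $\Gamma:=B^{J+2}\sqrt K/b\le K/4$. Then every $\delta$-tolerant rule has a run on Example 1 such that, whenever $\sum_{i<k}\gamma_i\le K/4$, we have $\gamma_k\le\Gamma$ and $x_{k+1}$ is visible.*

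**Proof** We maintain the inequalities

$$|W|\le B^{J+1}|\xi|,\qquad\lambda^j|\xi|\le B^{J+1-j}(|\ell_j|+q)\quad(1\le j\le J).\tag{3.8}$$

The constants implied by $\lesssim$ below do not depend on $B$, and $B$ is chosen to exceed them.

Initially $\xi=\zeta\le q$ and $|W|\le2\zeta$, so (3.8) holds. The inequality with $j=J$ always holds, since $\lambda^J\le b/\sqrt K=O(\sqrt Q/\zeta)$. The first inequality of (3.8), together with (3.5) and Lemma 1(ii), gives $s\le\Gamma$.

Choose $\gamma$ by Lemma 2 for the functions $\zeta(t)$, $\xi(t)$ and

$$f_j(t)=\zeta(t)W(t)/\zeta+h_j\xi(t)\qquad(1\le j<J),$$

where $h_j$ keeps its value at the current point. A superscript $+$ denotes values at the new point. Since $\zeta^+>0$ and the total length is at most $K/2$, Lemma 1 applies there. It remains to recover (3.8).

*Case 1: $s^2q>\zeta/16$.* Put $Z=\max_{[0,s]}\zeta(t)$ and $\theta=s^2q/\zeta$. By (3.2), $Z^2\le\zeta^2(1+2\sqrt\theta)$. Thus, on $(0,s)$,

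$$-s^2\xi''(t)\ge\theta\zeta^4/Z^3\ge Z/36.$$

It follows that $\max|\xi(t)|\gtrsim Z$. Using (3.3) at $t=0$ and $t=s$, we get

$$|\xi^+|\gtrsim Z+(1+s)|\xi|,\qquad\zeta^+\gtrsim Z.$$

The quadratic in (3.2) takes values in $[0,Z^2]$ on $[0,s]$, so $s\zeta|V|+s^2Q=O(Z^2)$. Hence $(1+s)\zeta|W|\lesssim Z|\xi^+|$ and $s|\iota|=O(Z)$.

Since $\sigma\le\|y\|/2$, (3.1) gives $\sigma^2=O(\zeta|W|+\zeta^2)$, so $\sigma\lesssim|\xi^+|$. Every term of (3.4) is now $\lesssim Z|\xi^+|$, and therefore $|W^+|\lesssim|\xi^+|$. Since $\sigma^+\le10\sigma$, we also have $\lambda^+|\xi^+|\lesssim|\xi^+|^2/\zeta^+\le q^+$. So (3.8) holds at the new point.

*Case 2: $s^2q\le\zeta/16$.* Here $\zeta/2\le\zeta(t)\le2\zeta$, and

$$|\zeta^+-\zeta|=O(s|V|+s^2q)=O(s\sqrt{\zeta q}).\tag{3.9}$$

Since $\xi'(0)=W$ and $\xi''(0)=-q$, Taylor's formula and (3.6) give

$$|\xi^+|\lesssim|\xi|+s|W|+s^2q\lesssim|\xi^+|.\tag{3.10}$$

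By (3.9) and Lemma 1(iii), $(\sigma/\zeta)|\zeta^+-\zeta|\lesssim s\lambda|V|+s^2q$. Insert this in (3.4) and use (3.8) with $j=1$. We obtain

$$|W^+|\lesssim s|W|+s\lambda|\xi|+s^2q\lesssim B^J|\xi^+|,$$

which gives the first inequality of (3.8).

Now let $1\le j<J$. Differentiating (3.3) and (3.4), and using Lemma 1 and $h_j\le\sigma/\zeta$, we find

$$f_j(0)=\ell_j,\qquad f_j'(0)=-(2+\lambda-h_j)\ell_{j+1}+O(q),\qquad f_j''(0)\ge2(Q-|\iota V|)/\zeta.$$

If $|V|\le3\sqrt Q$, then $f_j''(0)\ge q/10$. If $|V|>3\sqrt Q$, then $|\ell_j|,|\ell_{j+1}|\ge|V|/2$ and $sq=O(|V|)$. In both cases (3.6) implies

$$|f_j(\gamma)|\gtrsim|\ell_j|+s|\ell_{j+1}|+s^2q.\tag{3.11}$$

By (3.7), $\lambda^j|\xi|\lesssim|\ell_j|+|\ell_{j+1}|$ and $\lambda^j|W|\le|\ell_{j+1}|+\lambda^{j+1}|\xi|$. Also $\lambda^+=O(\lambda)$. So (3.10), (3.11) and (3.8) for $j+1$ yield

$$(\lambda^+)^j|\xi^+|\lesssim B^{J-j}|f_j(\gamma)|.\tag{3.12}$$

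Finally, $|\lambda^+-\lambda|=O((s|\iota|+|\zeta^+-\zeta|)/\zeta)=O(s\sqrt{q/\zeta})$. Hence

$$\bigl|f_j(\gamma)-(\zeta^+/\zeta)\ell_j^+\bigr|\lesssim s\sqrt{q/\zeta}\,|\xi^+|\lesssim\sqrt{s^2q\,q^+}\lesssim\sqrt{|f_j(\gamma)|\,q^+}.$$

It follows that $|f_j(\gamma)|\lesssim|\ell_j^+|+q^+$. With (3.12), this gives the remaining inequalities of (3.8). *q.e.d.*

We now convert the bound on each step into a bound on the average step. The argument is a standard one for polynomials with restricted zeros; see [3], which also contains the inequalities of Bernstein and Chebyshev used here.

**Theorem 4** *For every $\epsilon>0$ there is a constant $C$ with the following property. For all sufficiently large $\kappa$ there are a problem (1.1), with dimension and condition number at most $\kappa$, and a visible point $x_0$ with $\tan\nu_0\le2$, such that for every $\delta\in(0,1]$, every $\delta$-tolerant rule has a run satisfying*

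$$d_k-d^*\ge\frac{d_0-d^*}{3456}\quad\text{and}\quad\sin\nu_k\ge\frac1{C\sqrt\kappa}\qquad\text{for all }k\le C^{-1}\delta^C\kappa^{3/4-\epsilon}.$$

**Proof** Take Example 1 with $K=\lfloor\kappa/24\rfloor$ and $1/(4J-4)\le\epsilon$.

We first show that both inequalities hold wherever Lemma 1 applies. The numbers $G_2$ and $z_2$ have opposite signs, $G^Tz>0$, and $\|G\|=O(1)$. Hence $\sin\nu\ge|G_2|/\|G\|\ge1/O(\sqrt K)$.

Next write $a-x^*=\mu Ax^*$ with $\mu>0$. On the boundary of $\mathcal E$,

$$d^2-(d^*)^2=(x-x^*)^T(I+\mu A)(x-x^*)\le24(K+\mu).$$

Coordinate 2 is an eigendirection of $A$ with eigenvalue $1/K$, and both $a$ and $x^*$ vanish in it. The iterate has modulus $z_2/\varphi\ge\sqrt K/12$ in this coordinate, since $\varphi\le3$. Thus $d_k^2-(d^*)^2\ge(K+\mu)/144$. This proves the first inequality if $d_k\le d_0$, and otherwise it is obvious.

We may assume $B^{J+2}\le K^{1/4}$. Otherwise, for $C$ large, the theorem concerns only $k=0$. Then $\Gamma\le K^{11/12}$. Take the run of Lemma 3, and let $N$ be the first index with $\sum_{k<N}\gamma_k\ge K/4$. If there is none, or if $N>K/4$, we are done.

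Put $P(t)=\prod_{k<N}(1-\gamma_kt)$. After $N$ steps, coordinate $4+i$ of $z$ equals $P(c_i)/K$. So $|P(c_i)|\le2K^{3/2}$ by Lemma 1. Under the substitution $t=K^{-1}+(1-K^{-1})\sin^2(\theta/2)$, Bernstein's inequality bounds $|dP/d\theta|$ by $N\max|P|$. The nodes have spacing $\pi/K$ in $\theta$, so $|P|\le4K^{3/2}$ on $[1/K,1]$.

Outside this interval, $P$ grows no faster than the corresponding Chebyshev polynomial. Using $0\le\gamma_k\le\Gamma$, we get

$$e^{K/(8\Gamma)}\le P(-1/\Gamma)\le4K^{3/2}e^{O(N/\sqrt\Gamma)}.$$

Since $K/\Gamma\ge K^{1/12}$, this forces $N$ to be at least a constant times

$$K/\sqrt\Gamma=B^{-(J+2)/2}K^{3/4-1/(4J-4)}.$$

*q.e.d.*

## 4. A Stable Sequence of Step Lengths

For the upper bound we need Chebyshev steps that survive small relative changes of the Hessian. We use the ordering of Lebedev and Finogenov [10], which is analyzed further in [1]. We insert shorter steps recursively between longer ones, an idea also found in [8] and [2]. The notation of Section 3 is no longer in force, and $\kappa$ is sufficiently large.

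Put

$$p=\lceil(\log_2\kappa)^{1/3}\rceil,\quad\Theta=4^p,\quad T_i=\Theta^i,\quad n_0=\lceil3\log_2\kappa\rceil,\quad M=2^pn_0+1.$$

Then $3\le M\le\Theta/2$. We also put

$$D_0=\Theta^{2p},\qquad D_1=4\Theta^3\log_2\kappa,\qquad D=16D_0^2D_1^2=\kappa^{o(1)}.$$

Let $\mathcal C_m$ be the Chebyshev polynomial of degree $m$. For $i\ge1$, let $R_i$ be $\mathcal C_{2^p}$ transferred to the interval $[2/T_i,2/T_{i-1}]$ and normalized by $R_i(0)=1$. The origin corresponds to $t_0=(\Theta+1)/(\Theta-1)$, and $\mathcal C_{2^p}(t_0)\ge1+\Theta(t_0-1)\ge2$. So $|R_i|\le1/2$ on that interval, and by convexity

$$0\le R_i(\lambda)\le1-\lambda T_i/4\qquad(0\le\lambda\le2/T_i).\tag{4.1}$$

Order the zeros of $R_i$ recursively, according to the factorization

$$\mathcal C_{2m}-\cos\psi=2\bigl(\mathcal C_m-\cos\tfrac\psi2\bigr)\bigl(\mathcal C_m+\cos\tfrac\psi2\bigr).$$

We call the list of their reciprocals the *cycle of level $i$*. Its entries lie in $[T_{i-1}/2,T_i/2]$.

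For an aligned dyadic group of entries $s$, the product of the factors $1-s\lambda$ is $(\mathcal C_m(t)-\cos\psi)/(\mathcal C_m(t_0)-\cos\psi)$. Its modulus is at most $\Theta$ for $0\le\lambda\le2/T_{i-1}$. Any consecutive part of the repeated cycle consists of full cycles and at most $2p$ such groups. These groups together contribute at most $D_0$.

Let $L\ge1$ satisfy $T:=T_L\le\kappa$, and put $N=M^L$. An index $k$ has *level* $i$ if $M^{i-1}$ divides $k$ and $M^i$ does not. The *block of order $L$* is the sequence $s_1,\dots,s_{N-1}$ whose terms of level $i$ run repeatedly through the cycle of level $i$. There are exactly $n_0$ such cycles between consecutive multiples of $M^i$. Also

$$N\le(n_0+1)^L\sqrt T\le\kappa^{o(1)}\sqrt T.\tag{4.2}$$

For $0\le j<k\le N$, put $P_{jk}(\lambda)=\prod_{j<l<k}(1-s_l\lambda)$. Put $\tau_{jk}=T_i$, where $i$ is the largest integer such that $[j,k]$ contains two multiples of $M^i$.

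**Lemma 5** *For $0<\lambda\le2$,*

$$|P_{jk}(\lambda)|\le D_0\min\Bigl\{1,\frac2{\lambda\tau_{jk}}\Bigr\}\Bigl(1+\frac{2s_m}{\tau_{jk}}\Bigr).$$

*Here $m$ is the multiple of $M^{i+1}$ in $(j,k)$. The last factor is omitted if there is none, in particular if $j=0$ or $k=N$. Moreover, $P=P_{0N}$ satisfies*

$$P(\lambda)^2(1+\lambda T/4)\le1.\tag{4.3}$$

**Proof** Suppose that $\lambda\le2/T_i$. The factors of level at most $i$ lie in $[0,1]$, and those of level $i+1$ contribute at most $D_0$. The only other possible factor is $1-s_m\lambda$.

Otherwise $2/T_t<\lambda\le2/T_{t-1}$ for some $1\le t\le i$. Let $[j,k]$ contain $f+1\ge2$ multiples of $M^t$. The factors of level below $t$ lie in $[0,1]$. There are at most $f+1$ factors of higher level, each of modulus at most $T$. The factors of level $t$ include $fn_0$ full cycles. Since $2^{n_0}\ge T^3$, we get $|P_{jk}(\lambda)|\le D_0T^{1-2f}\le D_0/T$, which suffices.

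For $P$ there are no incomplete cycles, so $|P|\le1/T$ on $(2/T,2]$. On $[0,2/T]$ we have $0\le P\le R_L$. With (4.1), this gives (4.3). *q.e.d.*

**Lemma 6** *Let $H$ be symmetric with spectrum in $(0,2]$, and let*

$$w_{k+1}=w_k-s_kH(I+\Xi_k)w_k,\qquad\|\Xi_k\|\le\epsilon\le1/D\qquad(1\le k<N).\tag{4.4}$$

*Then, with $e=w_N-P(H)w_1$,*

$$\sum_{k<N}s_k\|w_k\|\le DT\|w_1\|,\qquad\|e\|\le D\epsilon\|w_1\|,\qquad\|H^{-1}e\|\le D\epsilon T\|w_1\|.$$

**Proof** We first show that

$$\sum_{0<k_1<\dots<k_r<k_{r+1}=N}\ \prod_{l=1}^r\frac{s_{k_l}}{\tau_{k_lk_{l+1}}}\le D_1^r.\tag{4.5}$$

An interval containing two multiples of $M^i$ contains at least four multiples of $M^{i-1}$. Hence $\tau_{jm}\le\Theta\max\{\tau_{jk},\tau_{km}\}$ for $j<k<m$.

Next fix a multiple $j$ of $M^{t-1}$, and let $k\ne j$ run over the indices of level $t$, with $\tau_{kj}=\tau_{jk}$. Then $\tau_{jk}=T_i$ with $i\ge t-1$, and each $i$ occurs at most $4M^{i+2-t}$ times. Thus

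$$\sum_k\frac{s_k}{\tau_{jk}}\le2M^2\sum_{i\ge t-1}(M/\Theta)^{i-t}\le2\Theta^2.$$

Now fix the levels of $k_1,\dots,k_r$, which can be done in $L^r$ ways. Sum over an index $k$ of lowest level. If its neighbours are $j$ and $m$, the two estimates give

$$\sum_k\frac{s_k}{\tau_{jk}\tau_{km}}\le\frac{4\Theta^3}{\tau_{jm}}.$$

If $k$ is the first index, the sum is at most $2\Theta^2$. Removing the indices one at a time proves (4.5).

By (4.4),

$$w_k=P_{0k}(H)w_1-\sum_{0<j<k}s_jHP_{jk}(H)\Xi_jw_j.\tag{4.6}$$

Put $\alpha_k=s_k\|w_k\|$. Lemma 5 gives

$$\alpha_k\le D_0s_k\|w_1\|+4D_0\epsilon\sum_{j<k}\alpha_j\Bigl(\frac{s_k}{\tau_{jk}}+\sum_{j<m<k}\frac{s_m}{\tau_{jm}}\frac{s_k}{\tau_{mk}}\Bigr).$$

Iterating this inequality and applying (4.5), we obtain

$$Y:=\sum_k\frac{\alpha_k}{\tau_{kN}}\le D_0D_1\|w_1\|\sum_{r\ge0}\bigl(4D_0\epsilon(D_1+D_1^2)\bigr)^r\le2D_0D_1\|w_1\|.$$

Clearly $\sum\alpha_k\le TY$. By (4.6) and Lemma 5 with $k=N$, we have $\|e\|\le2D_0\epsilon Y$ and $\|H^{-1}e\|\le D_0\epsilon TY$. *q.e.d.*

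## 5. Multilevel Projection Algorithm

We scale the problem so that $\rho(A)=1$, and write $\|x\|_A^2=x^TAx$. At a visible point $x\ne x^*$, define

$$m=\frac{u^Tv}{\|u\|^2},\qquad r=u-\frac vm,\qquad R=\frac{\|r\|_A^2}{\|u\|^2},\qquad\omega=\frac{u^Tv}{d^2}=\frac{\cos^2\nu}m,\qquad\Lambda=\omega+\frac R{\sin^2\nu}.$$

Since $\|r\|=\|u\|\tan\nu$, we have $R\ge\tan^2\nu/\kappa$. Therefore

$$\Lambda\ge\max\{1/\kappa,\ 2/\sqrt{\kappa m}\}.\tag{5.1}$$

With $\ell=d\cos\nu=m\|u\|$, we measure the gap in (2.1) by

$$\Delta=\ell^{-2}-d^{-2}=\sin^2\nu/\ell^2.$$

**Algorithm 1 (multilevel projection algorithm).** *Put $\delta=D^{-2}$. Until $\nu$ is small enough, compute $\Lambda$ and carry out one of the following stages.*

1. *If $\Lambda\ge\kappa^{-3/4}$, take one step of the General Algorithm with any $\gamma\in[1/2,1]$.*
2. *Otherwise let $L$ be the largest integer with $T_L\le1/(2D^3\sqrt\Lambda)$. Take $N-1$ steps, the $k$-th with any length in $[s_k,(1+3\delta)s_k]$, where $(s_k)$ is the block of order $L$.*

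In a stage of the second kind, $L\ge1$ and $T\le\sqrt\kappa$. All the intervals satisfy (2.2), since $s_k\ge1/2$. Admissibility is proved below. A superscript $+$ denotes values at the end of a stage. If a stage ends at $x^*$, we set $\Delta^+=\Lambda^+=0$.

**Lemma 7** *A stage of the first kind ends at a visible point, decreases $d$, and satisfies $\Delta^+\le(1-c_*\kappa^{-3/4})\Delta$ with an absolute constant $c_*>0$.*

**Proof** As Lin and Han observed, for $\gamma\le1/\rho(A)$ the ball with center $x-\gamma u$ and radius $\gamma\|u\|$ lies in $\mathcal E$ (see [5, Section 3]). This gives the first two assertions. It also gives $v^+=\eta(v+\gamma u)$ with $0<\eta<1$.

Put $y=\gamma/m$, and define $j<1$ by $1-\eta=\eta y(1-j)$. Then $x^+-x=-\eta\gamma((1-j)r+ju)$. Both points lie on the boundary and $u^Tr=0$, so

$$2j\|u\|^2=\eta\gamma\|(1-j)r+ju\|_A^2.$$

Thus $j\ge0$. If $j\le1/2$, the triangle inequality gives $\sqrt R/2\le3\sqrt{j/\eta}$. Hence

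$$j\ge\min\{1/2,\ R/(36(1+y))\}.\tag{5.2}$$

The center of the ball is at distance $y(1-j)\ell^+$ from the tangent plane at $x^+$. This distance is at least $\gamma\|u\|=y\ell$, so $\ell^+\ge\ell/(1-j)$. Also $(d^+)^2=\eta^2d^2U$, where $U=1+(2y+y^2)\cos^2\nu$. Consequently,

$$\ell^2\Delta^+\le(1-j)^2-\frac{(1+y(1-j))^2\cos^2\nu}U\le\frac{(1-j)^2-\cos^2\nu}U,$$

and so $\Delta^+\le\Delta\,(1-j/\sin^2\nu)/U$.

If $y\le1$, the lemma follows from (5.2), $U-1\ge\omega$ and $\Lambda\ge\kappa^{-3/4}$. If $y>1$, the product of $R/(y\sin^2\nu)$ and $U-1$ is at least $1/\kappa$. One of them is then at least $\kappa^{-1/2}$, and the lemma follows again. *q.e.d.*

Now consider a stage of the second kind, starting at $x$. By (5.1), $m\ge4\sqrt\kappa$. Dilating the space leaves $\gamma,m,R,\omega,\Lambda$ unchanged, so we may assume $\|u\|=1$.

A subscript $z$ denotes values at $x(z)$. Put $g_z=u_z/(u_z^Tv_z)$ and $\Pi_z=I-v_zg_z^T$, and omit the subscript when $z=v$. Differentiating the boundary equation and then $g_z$, we get

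$$\nabla\varphi=g_z,\qquad x'(z)=-\frac{\Pi_z}\varphi,\qquad\nabla^2\varphi=-\frac{\Pi_z^TA\Pi_z}{\varphi\,u_z^Tv_z}.\tag{5.3}$$

We shall view the stage as a gradient method for

$$F(z)=\tfrac12\omega\|z\|^2-m\varphi(z),$$

where $\omega$ and $m$ keep their values at $x$. Put

$$X_1=\nabla F(v)=\omega v-u,\qquad H=\nabla^2F(v)=\omega I+\Pi^TA\Pi.$$

Then $X_1\perp v$, $\|X_1\|=\sin\nu$ and $\|X_1\|_H^2=\Lambda\|X_1\|^2$. Since $\Pi$ is the identity on $u^\perp$ and $\Pi u=r$, we also have $\|H\|\le\omega+1+R\le2$.

The next lemma is an estimate of the kind familiar for self-concordant functions [11].

**Lemma 8** *If $\|z-v\|_H\le\delta$, then $x(z)$ is defined and visible. The numbers $\varphi(z)$, $u_z^Tv_z/m$ and $\|z\|/\|v\|$ are $1+O(\delta)$, and*

$$\nabla^2F(z)=H^{1/2}(I+O(\delta))H^{1/2}.$$

**Proof** We have $\|v\|_A=m\|u-r\|_A\le2m$, $\|v\|\ge m$ and $\omega\|v\|^2=m$. In particular $\|z-v\|\le\delta\|v\|$. For any vector $y$, the identity $(g^Ty)v=y-\Pi y$ gives

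$$|g^Ty|\le(m^{-1/2}+\sqrt\kappa/m)\|y\|_H\le\|y\|_H.$$

Suppose that $e=x(z)-x$ satisfies $\|e\|_A\le4\delta$. Using $2u^Te=-\|e\|_A^2$, we find

$$u_z^Tv_z=m+e^TAv-\tfrac12\|e\|_A^2=m(1+O(\delta)),$$

$$(g_z-g)^Ty=\frac{e^TA\Pi y+\frac12(g^Ty)\|e\|_A^2}{u_z^Tv_z}=O(\delta/m)\|y\|_H.$$

Hence $(\Pi_z-\Pi)y=e\,g_z^Ty-v\,(g_z-g)^Ty$ has $A$-norm $O(\delta)\|y\|_H$.

Integrate (5.3) along the segment from $v$ to $z$. As long as $\|e\|_A\le4\delta$, we obtain $|\varphi-1|\le2\delta$ and $\|e\|_A\le2\delta$, and $u_z^Tv_z$ stays away from zero. By continuity, these bounds hold on the whole segment. The assertion on $\nabla^2F$ follows from (5.3). *q.e.d.*

**Lemma 9** *In a stage of the second kind, every step is admissible, ends at a visible point and decreases $d$. With $\chi=1/(16D^3\Theta)$,*

$$\Delta^+\bigl(1+\chi\Lambda^+/\sqrt\Lambda\bigr)\le\Delta\bigl(1+\chi\sqrt\Lambda/10\bigr).\tag{5.4}$$

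**Proof** Number the steps of the stage from 1. Put $z_1=v$, $X_k=\nabla F(z_k)$ and $w_k=H^{1/2}X_k$. Up to a positive factor, (2.4) is

$$z_{k+1}=z_k-h_kX_k,\qquad h_k=\frac{\gamma_k\theta_k}{1+\gamma_k\theta_k\omega},\qquad\theta_k=\frac{\varphi(z_k)\,u_{z_k}^Tv_{z_k}}m.$$

In the region of Lemma 8 we have $h_k=s_k(1+O(\delta))$, because $T\omega\le\delta$. Averaging $\nabla^2F$ over a step inside this region gives (4.4) with $\|\Xi_k\|=O(\delta)$.

Suppose that the first $k-1$ steps stay in the region. Apply Lemma 6 with the later $\Xi_j$ set to zero. This gives

$$\|z_{k+1}-v\|_H\le2\sum_{j\le k}s_j\|w_j\|\le2DT\sqrt\Lambda\,\|X_1\|\le\delta\|X_1\|.$$

By induction, the whole stage stays in the region.

Along the path we therefore have $\nabla F(z)=X_1+O(\delta\|X_1\|)$ and $z=v+O(\delta\|v\|)$. Let $E_z$ be the orthogonal projector onto $z^\perp$. The gradient of $\log(\|z\|/\varphi(z))$ is $E_z\nabla F(z)/(m\varphi)$. Its inner product with $X_k$ is positive, since $X_1\perp v$. So every step decreases $d=\|z\|/\varphi(z)$.

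By Lemma 6 and (4.3),

$$\|X_N\|^2+\tfrac T4\|w_N\|^2\le\|X_1\|^2+O(D\delta)\,T\|w_1\|^2.\tag{5.5}$$

At any visible point $x(z)$, the definitions give

$$\Delta_z=\|E_zg_z\|^2,\qquad\Lambda_z\Delta_z=\|\Pi_zg_z\|_A^2+\omega_z\Delta_z.$$

Now $\nabla F(z)=\omega z-mg_z$, and both $E_z$ and $\Pi_z$ annihilate $z$. Lemma 8 gives $\omega^+=\omega(1+O(\delta))$. Hence

$$m^2\Delta=\|X_1\|^2,\qquad m^2\Delta^+\le\|X_N\|^2,\qquad m^2\Lambda^+\Delta^+\le2\|w_N\|^2.$$

Thus (5.5) implies $\Delta^+(1+T\Lambda^+/8)\le\Delta(1+O(T\Lambda/D))$. Since $8\chi\le T\sqrt\Lambda\le8\Theta\chi$ and $\Theta/D\to0$, we obtain (5.4). *q.e.d.*

**Theorem 10** *Let $\kappa$ be sufficiently large, $\rho(A)=1$ and $\lambda_{\min}(A)\ge1/\kappa$. Then Algorithm 1 is a $\delta$-tolerant rule with $\delta=\exp(-O((\log\kappa)^{2/3}))$. For every $a\notin\mathcal E$, every visible $x_0$ and every $\varepsilon>0$, every run decreases $d$ at each step and reaches $\sin\nu_k\le\varepsilon$ within*

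$$\kappa^{3/4+o(1)}\log\Bigl(2+\frac{\tan\nu_0}\varepsilon\Bigr)$$

*iterations. The term $o(1)$ depends only on $\kappa$.*

**Proof** Consider

$$\Psi=\Delta\bigl(1+\chi\min\{\sqrt\Lambda,\kappa^{-3/8}\}\bigr).$$

Before a stage of the first kind, the second factor has its largest possible value. So Lemma 7 gives $\Psi^+\le(1-c_*\kappa^{-3/4})\Psi$.

For a stage of the second kind, put $t=\chi\sqrt\Lambda$. Since $\Lambda^+/\sqrt\Lambda\ge\sqrt{\Lambda^+}-\sqrt\Lambda/4$, (5.4) gives

$$\Psi^+\le\frac{1+t/10}{(1-t/4)(1+t)}\,\Psi\le(1-t/2)\Psi.$$

Here $t\ge\kappa^{-1/2-o(1)}$ by (5.1). The stage has at most $\kappa^{1/4+o(1)}$ steps by (4.2).

In both cases, $\log\Psi$ falls by at least $\kappa^{-3/4-o(1)}$ times the number of steps in the stage. Finally, $\Delta\le\Psi\le2\Delta$. By (2.1), $\ell_k\le d_0$, and so $\sin\nu_k\le\tan\nu_0\sqrt{\Delta_k/\Delta_0}$. *q.e.d.*

## 6. Discussion

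Theorems 4 and 10 show that $3/4$ is the optimal exponent of $\kappa$ for the General Algorithm under tolerances $\delta=\kappa^{-o(1)}$. The loss against the exponent $1/2$ is not caused by the tolerance alone. Apply Lemma 6 with $\kappa/\Theta<T\le\kappa$ to Richardson's iteration for a linear system, using the same intervals $[s_k,(1+3\delta)s_k]$. Each block reduces the error by a factor $1-\Omega(1/\Theta)$, so $\kappa^{1/2+o(1)}$ iterations per digit suffice. For projection, a method with such a guarantee and such a tolerance must change the iteration itself. This supports Dai's suggestion [5] of seeking conjugacy between successive sections.

Our results have several limitations. In Theorem 4 the errors are chosen adversarially, the dimension grows with $\kappa$, and $a$ is far from the ellipsoid. We have not determined the optimal exponent for exact steps or for random errors. For fixed $\delta$ the lower bound $\kappa^{3/4-\epsilon}$ holds, but our matching algorithm needs $\delta$ to tend slowly to zero. Finally, the factors hidden in $\kappa^{o(1)}$ are large, and we do not claim that Algorithm 1 competes with Dai's hybrid algorithms at moderate condition numbers.
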